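\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hmargin=1in,vmargin=.75in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{open}[theorem]{Open Problem}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\edim}{edim}
\DeclareMathOperator{\NCut}{NCut}
\DeclareMathOperator{\RatioCut}{RatioCut}

\begin{document}
\title{\bf Globally Optimal Graph Cuts without Separation:\\
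A Polynomial-Time Guarantee for Kernel Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral clustering and its semidefinite variants relax two NP-hard problems, the minimum ratio cut and the minimum normalized cut. The known guarantees that they reach the global optimum require well-separated clusters. We show that on graphs built from data, the optimum can be found with no separation at all. Take the heat kernel, or any other smooth positive definite radial kernel, and fix the number of clusters, the dimension, and the ratio of the diameter of the data to the bandwidth. Then both cuts, as well as kernel k-means, can be computed \emph{exactly}, for \emph{every} dataset, with polynomially many arithmetic operations. This holds although the kernel matrix has full rank. The running time is governed instead by a quantity $r$ that we call the \emph{secant dimension}. For normalized cuts and k-means, $O(\log N)$ Lloyd-type iterations with decreasing Gaussian noise reach any given optimal $k$-partition of $N$ points with probability $N^{-O(kr)}$, and the search can be derandomized. Two lower bounds complement these results. Without a bound on the bandwidth, the normalized cut is NP-hard already for two clusters in the plane. For ratio cuts, an exponent linear in $r$ is necessary under the Exponential Time Hypothesis.
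\end{abstract}

\section{Introduction}

A standard way to cluster data of complicated shape is to join the points by edges weighted by a kernel, and then to cut the resulting graph into balanced and weakly connected parts. The two usual objectives are the ratio cut~\cite{HK} and the normalized cut~\cite{SM}. The latter is a weighted form of kernel k-means~\cite{DGK}. All three problems are NP-hard in general, even for two clusters~\cite{MS,SM,ADHP}. This is the customary reason for replacing them by an eigenvector computation followed by rounding, that is, by spectral clustering~\cite{vL}.

Much work has asked when a relaxation returns the true optimum. Ling and Strohmer~\cite{LS} gave a deterministic answer, the spectral proximity condition. Their semidefinite program finds the minimum ratio cut if every inter-cluster degree is less than a quarter of the algebraic connectivity of every cluster, and an analogous statement holds for normalized cuts. Boedihardjo, Deng and Strohmer~\cite{BDS} showed that one half in place of one quarter still implies optimality of the ratio cut, and analyzed the two-step algorithm under a stronger condition. For the stochastic block model, see~\cite{DLS}. All these guarantees need every vertex to belong clearly to one cluster. A single point that is attached equally to two clusters violates the spectral proximity condition, and samples from overlapping distributions contain many points that are nearly so.

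Exact algorithms that assume nothing about the clusters rely on low rank. Inaba, Katoh and Imai~\cite{IKI} solve k-means for $N$ points in $\RR^p$ in time $O(N^{kp+1})$ by listing all Voronoi partitions. Their bound remains the general benchmark; see~\cite{CKSS,Plane} for recent developments. The same principle handles convex objectives of fixed rank under size constraints~\cite{HOR,OR}. It gives nothing for kernel graphs. The heat kernel matrix of distinct points has rank $N$, so every partition is a Voronoi partition in feature space. Truncating the kernel to inverse polynomial accuracy leaves a rank that grows with $N$, and hence a superpolynomial running time. Approximation schemes for k-means~\cite{KSS} tolerate high dimension, but they are exponential in the inverse accuracy and do not identify the optimal partition.

This leaves a basic question. Is the optimal cut of a kernel graph hard to find when the clusters are not separated?

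We show that it is not, as long as the kernel, the domain and the number of clusters stay fixed while $N$ grows. This is the setting of the classical consistency theory of spectral clustering~\cite{vLBB}. Our result is a worst-case statement. It assumes no distribution, separation, eigengap, balance or uniqueness. It follows from a general theorem in which the rank is replaced by the \emph{secant dimension}, an effective rank of the differences between the feature vectors. This quantity never exceeds the rank, and for smooth kernels it is bounded independently of $N$. The same theorem solves ordinary k-means exactly on a smooth manifold, with an exponent that does not depend on the ambient dimension.

The reason for tractability is that a global optimum creates its own margin. If many points with similar features were nearly indifferent between two clusters, moving them together would improve the objective. We turn this into a stability statement: perturbing the optimal centers by Gaussian noise, in all coordinates, changes the next Lloyd iterate only as much as noise in $kr$ coordinates would. A noisy Lloyd step therefore halves the distance to the optimum with probability $e^{-O(kr)}$, and logarithmically many halvings suffice.

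Several ingredients come from earlier work. Decreasing noise in Lloyd's algorithm is a heuristic of Zeger, Vaisey and Gersho~\cite{ZVG}, and a transportation problem serves as the assignment step in~\cite{BBD}. Edge directions of polytopes play a central role in the fixed-rank theory of Onn and Rothblum~\cite{OR}. Gaussian smoothing of a linear optimization oracle is familiar from online learning~\cite{ALST}. Counting optima through the success probability of an algorithm is the idea of Karger and Stein~\cite{KS}. We also use Maurey's sampling argument~\cite{Pisier}, Hartigan's single-point moves~\cite{TV}, and the usual labeling proof of the Erd\H{o}s--Szekeres theorem~\cite{ES}.

Our exponents are large and we have not optimized them. The results concern the complexity of the problems and are not meant as a practical method. They complement the semidefinite programs of~\cite{LS}, which need separation but whose size does not depend on $k$ or on the bandwidth.

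\subsection{Organization of the paper}
Section~\ref{s:cuts} reviews graph cuts and rewrites them in terms of transportation plans. Section~\ref{s:main} presents the algorithms and the main theorems. Section~\ref{s:lower} gives the lower bounds and two open problems. All proofs are in Section~\ref{s:proofs}.

\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, and always assume $2\le k\le N$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. For a matrix $K$ and index sets $S,S'$, we put $K(S,S')=\sum_{i\in S,j\in S'}K_{ij}$. Constants in $O(\cdot)$ are absolute.

Kernel values are irrational, so we count operations on real numbers, as in~\cite{IKI}. The input is the kernel matrix. An operation is an arithmetic operation, a square root or a comparison. A randomized algorithm may also draw standard Gaussians and uniform random indices, and must be correct with probability at least $1-2^{-N}$.

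\section{Graph cuts and kernel k-means}\label{s:cuts}

\subsection{A short review of kernel graphs}
A \emph{kernel matrix} is a positive semidefinite matrix $W=(w_{ij})\in\RR^{N\times N}$ with nonnegative entries and unit diagonal. We factor it as $w_{ij}=\ip{\phi_i}{\phi_j}$ with unit feature vectors $\phi_i\in\RR^N$. Throughout, $\delta\in(0,1]$ is a lower bound on the nonzero distances $\|\phi_i-\phi_j\|$. As in~\cite{LS}, the degree $d_i=\sum_jw_{ij}$ includes the diagonal entry, so $1\le d_i\le N$.

The main example comes from data $x_1,\dots,x_N\in\RR^p$ and a bandwidth $\sigma>0$:
\begin{equation}\label{eq:W}
w_{ij}=\Phi\big(\|x_i-x_j\|/\sigma\big).
\end{equation}
We call $\Phi:\RR\to[0,1]$ a \emph{smooth kernel} if it is even, twice continuously differentiable and nonincreasing on $[0,\infty)$, if $\Phi(0)=1$ and $\Phi''(0)<0$, and if $\Phi(\|x-y\|)$ is a positive definite kernel on $\RR^p$. Examples are the heat kernel $e^{-t^2/2}$, the Cauchy kernel $(1+t^2)^{-1}$ and the Mat\'ern kernel $(1+|t|)e^{-|t|}$.

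For a partition $\Gamma=\{\Gamma_a\}_{a=1}^k$ of $[N]$ into nonempty sets, put $\cut(\Gamma_a)=W(\Gamma_a,\Gamma_a^c)$ and $\vol(\Gamma_a)=\sum_{i\in\Gamma_a}d_i$. The two objectives are
\[
\RatioCut(\Gamma)=\sum_{a=1}^k\frac{\cut(\Gamma_a)}{|\Gamma_a|},\qquad
\NCut(\Gamma)=\sum_{a=1}^k\frac{\cut(\Gamma_a)}{\vol(\Gamma_a)}.
\]
For points $y_i$ with weights $\pi_i>0$, the weighted k-means objective is
\[
\cost(\Gamma)=\sum_{a=1}^k\sum_{i\in\Gamma_a}\pi_i\|y_i-\mu_a\|^2,
\]
where $\mu_a$ is the weighted centroid of $\Gamma_a$. Kernel k-means is the case $y_i=\phi_i$, $\pi_i=1$. Since
\begin{equation}\label{eq:cut}
\cut(\Gamma_a)=\vol(\Gamma_a)-\Big\|\sum_{i\in\Gamma_a}\phi_i\Big\|^2,
\end{equation}
the choice $y_i=\phi_i/d_i$, $\pi_i=d_i$ gives the identity of Dhillon, Guan and Kulis~\cite{DGK}:
\begin{equation}\label{eq:dgk}
\NCut(\Gamma)=\cost(\Gamma)+k-\sum_i1/d_i.
\end{equation}

\subsection{Understanding graph cuts via transportation plans}\label{ss:plans}
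Once the cluster sizes are fixed, all these problems take a common form. We are given points $y_i\in\RR^N$ with weights $\pi_i>0$, masses $v_1,\dots,v_k>0$ with $\sum_av_a=\sum_i\pi_i$, and a matrix $M\in\RR^{N\times k}$. A \emph{plan} is an element of
\[
\T=\Big\{X\in\RR^{N\times k}:\ X\ge0,\ \ \sum_aX_{ia}=\pi_i,\ \ \sum_iX_{ia}=v_a\Big\}.
\]
Let $A:\RR^{N\times k}\to\RR^{kN}$ be the linear map whose $a$-th block is $(AX)_a=v_a^{-1/2}\sum_iX_{ia}y_i$. For a plan, this block is $\sqrt{v_a}$ times the centroid of the $a$-th cluster. The problem is
\begin{equation}\label{eq:core}
\Psi^*=\max_{X\in\T}\Psi(X),\qquad \Psi(X)=\|AX\|^2+\ip MX.
\end{equation}
We write $\gap(X)=\Psi^*-\Psi(X)$.

For example, take $y_i=\phi_i$, $\pi_i=1$, integers $v_a$, and $M_{ia}=-d_i/v_a$. The vertices of $\T$ are then the partitions with sizes $v_a$, and on them $\Psi=-\RatioCut$ by~\eqref{eq:cut}. Since $\Psi$ is convex, its maximum is attained at a vertex.

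For $\theta\in\RR^{kN}$, let $X(\theta)$ be a vertex of $\T$ that maximizes $2\ip\theta{AX}+\ip MX$, with ties broken by a fixed rule. This is a transportation problem and takes $N^{O(1)}$ operations~\cite{Orlin}. The map $\theta\mapsto AX(\theta)$ is a Lloyd step with prescribed masses.

\section{Algorithms and main results}\label{s:main}

For a finite set $E$ of vectors, define its effective dimension by
\begin{equation}\label{eq:edim}
\edim(E)=\sup\Big\{\frac{(\Tr H)^2}{\|H\|_F^2}:\ H=\sum_{e\in E}c_e\,ee^\top\ne0,\ \ c_e\ge0\Big\},
\end{equation}
with $\edim(\{0\})=1$. The \emph{secant dimension} of $y_1,\dots,y_N$ is $\edim\{y_i-y_j:i,j\in[N]\}$. Unless all points coincide, it lies between $1$ and the dimension of their affine span.

The secant dimension depends only on the Gram matrix. Its reciprocal is the minimum of the convex quadratic $\sum_{e,e'}c_ec_{e'}\ip e{e'}^2$ over probability vectors $c$ on the normalized secants. This minimum is at least $1/N$, so a first-order method estimates it within a factor of two in polynomial time. We therefore assume that an upper bound $r$ on the secant dimension is known.

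\subsection{Graph cuts via noisy Lloyd iterations}
Both algorithms take an instance of~\eqref{eq:core}, an arbitrary plan $X_0$, and numbers
\begin{equation}\label{eq:scales}
t_0\ge16\max_{X,X'\in\T}\|AX-AX'\|,\qquad 0<\eps\le t_0/2.
\end{equation}
We put $t_j=2^{-j}t_0$, $J=\lceil\log_2(t_0/\eps)\rceil$, $s=kr$ and $\Lambda=15\sqrt s$.

\begin{algorithm}[h!]
\caption{Noisy Lloyd iteration}\label{alg:noisy}
\begin{algorithmic}[1]
\For{$j=0,\dots,J-1$}
\State Draw a standard Gaussian vector $g_j\in\RR^{kN}$.
\State Set $X_{j+1}=X\big(AX_j+\frac{t_j}{16\sqrt s}\,g_j\big)$.
\EndFor
\State Return $X_J$.
\end{algorithmic}
\end{algorithm}

The deterministic version replaces the noise by a finite set of moves. A \emph{cycle} is a nonzero matrix $Z\in\{0,\pm1\}^{N\times k}$ in which each nonzero row and each nonzero column contains exactly one $+1$ and one $-1$. There are fewer than $N^{2k}$ cycles. Let $\UU$ consist of $0$ and the unit vectors $AZ/\|AZ\|$ for all cycles with $AZ\ne0$.

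\begin{algorithm}[h!]
\caption{Deterministic search}\label{alg:det}
\begin{algorithmic}[1]
\State Set $\LL_0=\{X(AX_0)\}$ and $q=\lceil(64\Lambda)^2\rceil$.
\For{$j=0,\dots,J-1$}
\State Compute $X(\theta)$ for all $\theta=AX+\frac{\Lambda t_j}{q}(u_1+\dots+u_q)$ with $X\in\LL_j$ and $u_1,\dots,u_q\in\UU$.
\State Discard the plans whose value $\Psi$ is more than $2(t_j/64)^2$ below the best of these values.
\State Let $\LL_{j+1}$ be a maximal set of remaining plans with $\|AX-AX'\|>t_{j+1}/2$ for all $X\neq X'$.
\EndFor
\State Return $\LL_J$.
\end{algorithmic}
\end{algorithm}

To obtain a graph cut, we run one of these algorithms for $N^{O(k)}$ choices of the masses, apply one more assignment step to each output, and keep the best partition. The details are in Section~\ref{ss:general}.

\subsection{Main theorems}

\begin{theorem}[{\bf Exact cuts of kernel graphs}]\label{thm:kernel}
Let $\Phi$ be a smooth kernel. There are constants $c,C>0$, depending only on $\Phi$, such that the following holds for all $x_1,\dots,x_N\in\RR^p$ and $\sigma>0$, with $W$ as in~\eqref{eq:W}.
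\begin{enumerate}
\item[(a)] Suppose that $m$ balls of radius $c\sigma$ cover the data. Then a minimum normalized cut and an optimal kernel k-means partition can be computed deterministically in $N^{Ck^2pm}$ operations, and by a randomized algorithm in $N^{Ckpm}$ operations.
\item[(b)] Suppose that the data have diameter at most $R\sigma$. Then a minimum ratio cut, with free or with prescribed cluster sizes, can be computed deterministically in $N^{C'}\log(2/\delta)$ operations, where $C'$ depends only on $\Phi,k,p$ and $R$.
\end{enumerate}
\end{theorem}

Under the hypothesis of (b) one can take $m\le(1+2R/c)^p$ in (a). Moreover, $\|\phi_i-\phi_j\|$ is at least a constant times $\min\{1,\|x_i-x_j\|/\sigma\}$, so $\log(2/\delta)$ is at most proportional to the bit length of the rescaled coordinates $x_i/\sigma$. All three problems are thus solvable in polynomial time for fixed $\Phi,k,p,R$, and so is minimum bisection. In particular, the global optimality of any proposed partition can be certified or refuted in polynomial time.

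Part (a) also applies to shrinking bandwidths. On a fixed bounded domain, with $k$ fixed, the running time is quasi-polynomial when $1/\sigma$ is polylogarithmic in $N$. It is $2^{o(N)}$ whenever $\sigma\gg(\log N/N)^{1/p}$.

Behind Theorem~\ref{thm:kernel} are two results that make no reference to a kernel function.

\begin{theorem}[{\bf Secant dimension bound for k-means and NCut}]\label{thm:ncut}
Let $y_1,\dots,y_N$, given by their Gram matrix, have secant dimension at most $r$ and weights $\pi_i\in[1,N]$. An optimal weighted k-means partition can be computed deterministically in $N^{O(k^2r)}$ operations, and by a randomized algorithm in $N^{O(kr)}$ operations. If more than $k$ of the points are distinct, there are at most $N^{O(kr)}$ optimal partitions.

By~\eqref{eq:dgk}, the same holds for the normalized cut of any kernel matrix, with $y_i=\phi_i/d_i$.
\end{theorem}

\begin{theorem}[{\bf Secant dimension bound for RatioCut}]\label{thm:rcut}
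Let $W$ be a kernel matrix whose feature vectors have secant dimension at most $r$. A minimum ratio cut, with free or with prescribed cluster sizes, can be computed deterministically in $(N/\delta)^{O(k^2r)}$ operations, and by a randomized algorithm in $(N/\delta)^{O(kr)}$ operations.
\end{theorem}

Points in $\RR^p$ have $r\le p$, so the randomized bound in Theorem~\ref{thm:ncut} recovers the exponent $O(kp)$ of~\cite{IKI}. But $r$ can stay bounded while the dimension of the span tends to infinity. By Lemma~\ref{lem:cover} below, $r\le2m$ whenever every normalized secant is within distance $1/2$ of one of $m$ unit vectors. For a compact smooth submanifold, such an $m$ is bounded in terms of its dimension, volume and reach~\cite{EW}. For fixed $k$, exact k-means on such a manifold is therefore polynomial in any ambient dimension.

\section{Near-optimality of the running time}\label{s:lower}

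The lower bounds in this section concern ordinary algorithms with rational inputs.

\subsection{Two parallel lines}
Some restriction on the bandwidth is necessary in Theorem~\ref{thm:kernel}(a). The hard instances consist of two parallel lines, an example that is solved by the semidefinite program in~\cite{LS}, together with a few points midway between them.

\begin{theorem}\label{thm:np}
For the heat kernel with $\sigma=1$, $k=2$ and rational data in $\RR^2$ of unrestricted diameter, computing a minimum normalized cut is NP-hard.
\end{theorem}

The proof realizes with the heat kernel the idea of Papadimitriou's reduction from \textsc{Partition}, which appears in the appendix of~\cite{SM}.

\subsection{Dependence on the secant dimension}
The secant dimension cannot be moved out of the exponent in Theorem~\ref{thm:rcut}, and it has to enter linearly.

\begin{theorem}\label{thm:eth}
Assume the Exponential Time Hypothesis. There is no algorithm that computes a minimum ratio cut with $k=2$, for all rational kernel matrices of secant dimension at most $r$, in time $f(r)(N/\delta)^{o(r)}$ with $f$ computable.
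\end{theorem}

\subsection{Open problems}
Our analysis uses positive definiteness throughout, and so it leaves out the neighborhood graph.

\begin{open}
Does Theorem~\ref{thm:kernel} have an analog for $\Phi(t)=1_{\{|t|\le1\}}$?
\end{open}

The hard instances above are built to have many nearly optimal partitions. Random data should have far fewer.

\begin{open}
For independent samples from a fixed smooth density, can the optimal cut be found with high probability in time $f(\sigma)N^{C}$, with $C$ independent of $\sigma$?
\end{open}

\section{Proofs}\label{s:proofs}

\subsection{Notation and preliminaries}
In Sections 5.1--5.3 we fix an instance of~\eqref{eq:core} whose points have secant dimension at most $r$. Recall that $s=kr$.

By definition, $X(\theta)$ maximizes $\Psi(X)-\|AX-\theta\|^2$ over $\T$. Hence, for every plan $X^\circ$,
\begin{equation}\label{eq:basic}
\gap(X(\theta))+\|AX(\theta)-\theta\|^2\le\gap(X^\circ)+\|AX^\circ-\theta\|^2 .
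\end{equation}

The difference of two plans $X,X'$ has zero row and column sums, so it is a circulation in a bipartite graph. The flow decomposition theorem~\cite[Section~3.5]{AMO} writes it as
\begin{equation}\label{eq:decomp}
X'-X=\sum_l\lambda_lZ_l,\qquad\lambda_l>0,
\end{equation}
where each $Z_l$ is a cycle whose nonzero entries have the same signs as the corresponding entries of $X'-X$. If $X$ and $X'$ are $0/1$ matrices, we can take all $\lambda_l=1$. For every index set $T$, the matrix $X+\sum_{l\in T}\lambda_lZ_l$ lies entrywise between $X$ and $X'$, and \emph{is therefore again a plan}. We write $e_l=\lambda_lAZ_l$ and $e_T=\sum_{l\in T}e_l$.

\begin{lemma}\label{lem:cone}
Let $H$ be a nonnegative combination of the matrices $(AZ)(AZ)^\top$, where $Z$ ranges over the cycles. Then $(\Tr H)^2\le s\|H\|_F^2$.
\end{lemma}

\begin{proof}
Each block $(AZ)_a$ is zero or equals $(y_i-y_j)/\sqrt{v_a}$ for some $i,j$. So~\eqref{eq:edim} applies to every diagonal block $H_{aa}$, and
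\[
(\Tr H)^2\le k\sum_a(\Tr H_{aa})^2\le kr\sum_a\|H_{aa}\|_F^2\le s\|H\|_F^2.\qedhere
\]
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:noisy}}
The following lemma is the heart of the paper. The noise in it has norm about $\tau\sqrt{kN}$, but its effect has norm only about $\tau\sqrt s$.

\begin{lemma}[{\bf Stability under Gaussian noise}]\label{lem:gauss}
Let $X^\circ$ be a plan, $\theta^\circ=AX^\circ$, and $z\sim\mathcal N(0,\tau^2I_{kN})$. Then
\[
\big(\E\|AX(\theta^\circ+z)-\theta^\circ\|^2\big)^{1/2}\le2\tau\sqrt s+\sqrt{\gap(X^\circ)}.
\]
\end{lemma}

\begin{proof}
Put $h(z)=AX(\theta^\circ+z)-\theta^\circ$ and $H=\E[h(z)z^\top]$. The function $h$ is bounded.

\paragraph{Step 1: $H$ is a nonnegative combination of the matrices $(AZ)(AZ)^\top$.}
For a matrix $Y$ define the affine function $f_Y(z)=2\ip{\theta^\circ+z}{AY}+\ip MY$. The vertices $X$ of $\T$ give finitely many distinct functions $f_X$. Each is maximal among them on a polyhedron, and we call the full-dimensional polyhedra \emph{cells}. The cells cover the space and have disjoint interiors. On the interior of a cell $P$ with function $f_X$, the map $h$ has the constant value $h_P=AX-\theta^\circ$. A \emph{wall} is an intersection of two cells that has codimension one. Up to a set of surface measure zero, the boundary of a cell is the disjoint union of its walls.

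Consider a wall $F$ between cells $P,P'$ with functions $f_X,f_{X'}$, and let $\nu_F$ be its unit normal pointing into $P'$. The function $f_{X'}-f_X$ is not identically zero, vanishes on $F$, and is nonnegative on $P'$. Hence
\[
h_{P'}-h_P=A(X'-X)=\beta_F\nu_F\quad\text{with }\beta_F>0.
\]
Decompose $X'-X$ as in~\eqref{eq:decomp}. On $F$ the plan $X$ is a maximizer and $X+\lambda_lZ_l$ is feasible, so $f_{Z_l}\le0$ there. Also $\sum_l\lambda_lf_{Z_l}=f_{X'}-f_X=0$ on $F$. Thus every $f_{Z_l}$ vanishes on $F$, which means that $AZ_l$ is a multiple of $\nu_F$. At least one $AZ_l$ is nonzero. So $\nu_F$ is parallel to $AZ$ for some cycle $Z$.

Let $\gamma$ be the density of $z$, so that $z\gamma(z)=-\tau^2\nabla\gamma(z)$. Applying the divergence theorem on each cell and collecting the two contributions of each wall gives
\[
H=-\tau^2\sum_Ph_P\int_{\partial P}\nu_{\rm out}^\top\,\gamma
=\tau^2\sum_F\beta_F\Big(\int_F\gamma\Big)\nu_F\nu_F^\top .
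\]
This has the required form.

\paragraph{Step 2: A self-bounding inequality.}
Let $u=(\E\|h\|^2)^{1/2}$. The coordinates of $z/\tau$ are orthonormal in $L^2$, so Bessel's inequality gives $\|H\|_F\le\tau u$. By Step 1 and Lemma~\ref{lem:cone},
\[
\E\ip hz=\Tr H\le\tau\sqrt s\,u.
\]
On the other hand,~\eqref{eq:basic} gives $\|h-z\|^2\le\gap(X^\circ)+\|z\|^2$, that is, $\|h\|^2\le\gap(X^\circ)+2\ip hz$. Taking expectations, $u^2\le\gap(X^\circ)+2\tau\sqrt s\,u$. The claim follows.
\end{proof}

\begin{proposition}\label{prop:noisy}
Run the iteration of Algorithm~\ref{alg:noisy} for any number $j$ of steps. For every plan $X^\circ$ with $\gap(X^\circ)\le(t_j/4)^2$,
\[
\mathbb P\big(\|AX_j-AX^\circ\|\le t_j\big)\ge e^{-257sj}.
\]
Consequently, a family of such plans whose images under $A$ have pairwise distances greater than $2t_j$ has at most $e^{257sj}$ members.
\end{proposition}

\begin{proof}
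Let $\theta^\circ=AX^\circ$. By~\eqref{eq:scales}, $\|AX_0-\theta^\circ\|\le t_0$. Fix $i<j$, condition on the first $i$ steps, and suppose that $\|AX_i-\theta^\circ\|\le t_i$. Put $\tau=t_i/(16\sqrt s)$ and
\[
\Omega=\{\theta:\|AX(\theta)-\theta^\circ\|\le t_i/2\},\qquad
G^\circ=\mathcal N(\theta^\circ,\tau^2I),\qquad G=\mathcal N(AX_i,\tau^2I).
\]
Since $\gap(X^\circ)\le(t_i/8)^2$, the bound in Lemma~\ref{lem:gauss} is at most $t_i/4$. Markov's inequality gives $G^\circ(\Omega)\ge3/4$. By the Cauchy--Schwarz inequality,
\[
\frac9{16}\le G(\Omega)\int\Big(\frac{dG^\circ}{dG}\Big)^2dG
=G(\Omega)\,e^{\|AX_i-\theta^\circ\|^2/\tau^2}\le G(\Omega)\,e^{256s}.
\]
As $s\ge1$, the event $\|AX_{i+1}-\theta^\circ\|\le t_{i+1}$ has conditional probability at least $e^{-257s}$. Multiplying over $i$ proves the first claim. For a family as in the second claim, the corresponding events are disjoint.
\end{proof}

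\subsection{Analysis of Algorithm~\ref{alg:det}}
We first show that two nearly optimal plans differ by cycles of small total length.

\begin{lemma}\label{lem:length}
Let $X,X'$ be plans with gaps at most $t^2$ and with $\|AX'-AX\|\le t$. Then the decomposition~\eqref{eq:decomp} satisfies $\sum_l\|e_l\|\le\Lambda t$.
\end{lemma}

\begin{proof}
Let $e=AX'-AX$ and $X_T=X+\sum_{l\in T}\lambda_lZ_l$. Both $X_T$ and $X_{T^c}$ are plans, so
\[
-2\ip{e_T}{e-e_T}=\Psi(X_T)+\Psi(X_{T^c})-\Psi(X)-\Psi(X')\le2t^2.
\]
Thus $\|e_T\|^2\le t^2+t\|e_T\|$, and $\|e_T\|\le2t$ for every $T$. Splitting the indices by the sign of $\ip u{e_l}$, we get
\begin{equation}\label{eq:signs}
\sum_l|\ip u{e_l}|\le4t\|u\|\quad\text{for all }u.
\end{equation}

Drop the indices with $e_l=0$. Let $L=\sum_l\|e_l\|$, which we may assume positive, and put
\[
\hat e_l=e_l/\|e_l\|,\qquad H=\sum_l\|e_l\|\hat e_l\hat e_l^\top,\qquad b_l=\hat e_l^\top H\hat e_l.
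\]
Let $S=\{l:b_l<L/(2s)\}$, and define $L_S$ and $H_S$ by restricting the sums to $S$. By Lemma~\ref{lem:cone},
\[
\frac{L_S^2}s\le\|H_S\|_F^2\le\ip{H_S}H=\sum_{l\in S}\|e_l\|b_l\le\frac{L_SL}{2s}.
\]
So $L_S\le L/2$. Now apply~\eqref{eq:signs} to $u=H^{1/2}g$, with $g$ standard Gaussian, and take expectations. Since $\E\|u\|\le\sqrt L$,
\[
4t\sqrt L\ge\sqrt{\frac2\pi}\sum_l\|e_l\|\sqrt{b_l}\ge\sqrt{\frac2\pi}\cdot\frac L2\sqrt{\frac L{2s}}.
\]
Hence $L\le8\sqrt{\pi s}\,t\le\Lambda t$.
\end{proof}

Call a plan \emph{good} if its gap is at most $(\eps/64)^2$.

\begin{proposition}\label{prop:search}
Let $X^\circ$ be any good plan.
\begin{enumerate}
\item[(a)] With probability at least $(t_0/\eps)^{-O(kr)}$, Algorithm~\ref{alg:noisy} returns a plan $X$ with $\|AX-AX^\circ\|\le\eps$.
\item[(b)] The list returned by Algorithm~\ref{alg:det} contains such a plan. For every $j\le J$, the plans in $\LL_j$ have gap at most $(t_j/16)^2$, and $|\LL_j|\le(t_0/\eps)^{O(kr)}$. The algorithm uses at most $J\,N^{O(k^2r)}\max_j|\LL_j|^2$ operations.
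\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is Proposition~\ref{prop:noisy} with $j=J$, because $\eps/2<t_J\le\eps$.

For (b), we prove two statements by induction on $j$:
\begin{enumerate}
\item[(i)] for every good plan $X^\circ$ there is an $X\in\LL_j$ with $\|AX-AX^\circ\|\le t_j$;
\item[(ii)] all plans in $\LL_j$ have gap at most $(t_j/16)^2$.
\end{enumerate}
For $j=0$, (i) follows from~\eqref{eq:scales}, and (ii) from~\eqref{eq:scales} and~\eqref{eq:basic} applied to an optimal plan.

Let $j<J$ and $\omega=t_j/64$. Since $t_j>\eps$, good plans have gap at most $\omega^2$. Take a good $X^\circ$ and the plan $X\in\LL_j$ given by (i). By Lemma~\ref{lem:length}, $AX^\circ-AX=\sum_le_l$ with $\sum_l\|e_l\|\le\Lambda t_j$. Let $u\in\UU$ be the random vector that equals $e_l/\|e_l\|$ with probability $\|e_l\|/(\Lambda t_j)$, and $0$ with the remaining probability. Then $\Lambda t_j\E u=AX^\circ-AX$. For independent copies $u_1,\dots,u_q$,
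\[
\E\Big\|AX+\frac{\Lambda t_j}q\sum_{i=1}^qu_i-AX^\circ\Big\|^2\le\frac{\Lambda^2t_j^2}q\le\omega^2.
\]
So some $\theta$ in line 3 is within $\omega$ of $AX^\circ$. By~\eqref{eq:basic}, the plan $X(\theta)$ has gap at most $2\omega^2$, and $\|AX(\theta)-AX^\circ\|\le3\omega$. In particular it survives line 4. By maximality, some member of $\LL_{j+1}$ has its image within $16\omega+3\omega\le t_{j+1}$ of $AX^\circ$. This proves (i).

The same argument for an optimal $X^\circ$ shows that the best plan in line 3 has gap at most $\omega^2$. All survivors therefore have gap at most $3\omega^2\le(t_{j+1}/16)^2$. This proves (ii).

The members of $\LL_j$ have gaps at most $(t_{j+2}/4)^2$, and their images are more than $2t_{j+2}$ apart. Proposition~\ref{prop:noisy} gives $|\LL_j|\le e^{257s(j+2)}$. Finally, round $j$ solves at most $|\LL_j|N^{2kq}$ transportation problems and compares the solutions in pairs, where $q=O(kr)$.
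\end{proof}

\subsection{Proofs of Theorems~\ref{thm:ncut} and~\ref{thm:rcut}}\label{ss:general}
It remains to pass from approximate centers to an exact partition.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:rcut}}]
There are at most $N^k$ choices of the cluster sizes, so it is enough to treat prescribed sizes. Use the instance described in Section~\ref{ss:plans}. Here $\|AX\|^2\le N$ for all plans, so we can take $t_0=32\sqrt N$ and $\eps=\delta/(3\sqrt N)$.

Let $X^*$ be an optimal vertex and $\theta^*=AX^*$. We claim that $X'=X(\theta)$ is an optimal vertex whenever $\|\theta-\theta^*\|\le\eps$. Write $X'-X^*=\sum_lZ_l$ as in~\eqref{eq:decomp}. Both $X'-Z_l$ and $X^*+Z_l$ are plans. The definition of $X'$ and the optimality of $X^*$ give
\[
2\ip\theta{AZ_l}+\ip M{Z_l}\ge0,\qquad
2\ip{\theta^*}{AZ_l}+\ip M{Z_l}+\|AZ_l\|^2\le0.
\]
Subtracting, we find $\|AZ_l\|\le2\eps<\delta/\sqrt N$. A nonzero block of $AZ_l$ has norm at least $\delta/\sqrt N$. Hence $AZ_l=0$ and $\ip M{Z_l}\ge0$ for every $l$. It follows that $\Psi(X')\ge\Psi(X^*)$, as claimed.

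Now compute $X(AX)$ for every $X$ returned by Algorithm~\ref{alg:det}, or by $(N/\delta)^{O(kr)}$ independent runs of Algorithm~\ref{alg:noisy}, and keep the best. Proposition~\ref{prop:search} completes the proof.
\end{proof}

For k-means no parameter $\delta$ is needed, because every optimal partition has an inverse polynomial margin at its own scale. Let $\cost^*$ be the optimal value. We use the following fact twice: for any $k$ points $c_1,\dots,c_k$,
\begin{equation}\label{eq:centers}
\sum_i\pi_i\min_a\|y_i-c_a\|^2\ge\cost^*.
\end{equation}
Indeed, assignment to the nearest center gives at most $k$ nonempty clusters, and neither passing to centroids nor splitting a cluster increases the cost.

\begin{lemma}\label{lem:margin}
Let $\Gamma$ be an optimal partition for weights $\pi_i\in[1,N]$, with centroids $\mu_a$. Let $D$ be the largest distance between two points of the same cluster. Then, for $i\in\Gamma_a$ and $b\ne a$,
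\[
\|y_i-\mu_b\|-\|y_i-\mu_a\|\ge\frac D{8N^3}.
\]
\end{lemma}

\begin{proof}
Let $v_a^*$ be the weight of $\Gamma_a$, and let $\Delta$ be the smallest distance between two of the centroids. The total weight is at most $N^2$. If $\Gamma_a\ne\{i\}$, moving $i$ to $\Gamma_b$ changes the cost by
\[
\frac{\pi_iv_b^*}{v_b^*+\pi_i}\|y_i-\mu_b\|^2-\frac{\pi_iv_a^*}{v_a^*-\pi_i}\|y_i-\mu_a\|^2\ge0.
\]
Therefore $\|y_i-\mu_a\|^2\le(1-N^{-2})\|y_i-\mu_b\|^2$, which is also true if $\Gamma_a=\{i\}$. In particular $\mu_a$ is a nearest centroid to $y_i$, and $\|y_i-\mu_b\|\ge\Delta/2$. So the difference in the lemma is at least $\Delta/(4N^2)$.

It remains to show that $D\le2N\Delta$. Take two centroids at distance $\Delta$, and reassign the whole cluster of one of them to the other. This increases the cost by at most $N^2\Delta^2$ and frees one center. Place that center at an arbitrary point $y_i$, with $i\in\Gamma_a$, say. This saves at least $\pi_i\|y_i-\mu_a\|^2$. By~\eqref{eq:centers}, $\|y_i-\mu_a\|\le N\Delta$. Hence $D\le2N\Delta$.
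\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:ncut}}]
If at most $k$ points are distinct, a partition of cost zero is immediate. Otherwise fix any optimal partition $\Gamma$, with $\mu_a$, $v_a^*$ and $D>0$ as in Lemma~\ref{lem:margin}. We describe $N^{O(k)}$ guesses, one of which leads to $\Gamma$.

\paragraph{Step 1: Reduction to bounded diameter.}
Guess $D$, which is one of the pairwise distances. Join two points if their distance is at most $D$. Every cluster lies within one connected component, so there are at most $k$ components. Guess the number of clusters in each. On every component, $\Gamma$ restricts to an optimal partition with that number of clusters. A component has diameter at most $ND$ and secant dimension at most $r$.

We treat separately each component that has at least two clusters. In Steps 2 and 3, $k$ and $\cost^*$ refer to the component, while $N$ and $D$ keep their values.

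\paragraph{Step 2: Guessing the masses.}
Put
\[
\eps=\frac D{100N^3},\qquad\zeta=\frac1k\Big(\frac\eps{64ND}\Big)^2,\qquad t_0=16N^2D.
\]
Guess $v_1,\dots,v_{k-1}$ among the multiples of $\zeta/k$, and let $v_k$ be the remaining weight. One of these $N^{O(k)}$ guesses has $|v_a-v_a^*|\le\zeta$, and thus $v_a\ge1/2$, for all $a$. Consider~\eqref{eq:core} with these masses and $M=0$. The centroids of a plan are $\mu_a(X)=(AX)_a/\sqrt{v_a}$. They lie in the convex hull of the component, so~\eqref{eq:scales} holds. For every plan,~\eqref{eq:centers} gives
\begin{equation}\label{eq:frac}
\sum_i\pi_i\|y_i\|^2-\Psi(X)=\sum_{i,a}X_{ia}\|y_i-\mu_a(X)\|^2\ge\cost^*.
\end{equation}

Start from $X^*_{ia}=\pi_i1_{\{i\in\Gamma_a\}}$. Move mass, within rows, from the columns with $v_a^*>v_a$ to those with $v_a^*<v_a$. This produces a plan $X^\circ$ in which every column differs from that of $X^*$ by at most $\zeta$ in $\ell_1$ norm. For $X^\circ$, the middle expression in~\eqref{eq:frac} is at most
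\[
\sum_{i,a}X^\circ_{ia}\|y_i-\mu_a\|^2\le\cost^*+k\zeta(ND)^2=\cost^*+(\eps/64)^2.
\]
So $X^\circ$ is good. Furthermore, $v_a(\mu_a(X^\circ)-\mu_a)=\sum_i(X^\circ_{ia}-X^*_{ia})(y_i-\mu_a)$, whence $\|\mu_a(X^\circ)-\mu_a\|\le2\zeta ND\le\eps$.

\paragraph{Step 3: Recovering $\Gamma$.}
If $\|AX-AX^\circ\|\le\eps$, then $\|\mu_a(X)-\mu_a\|\le3\eps$ for all $a$. Since $6\eps<D/(8N^3)$, Lemma~\ref{lem:margin} shows that assigning every point of the component to the nearest $\mu_a(X)$ reproduces $\Gamma$ exactly.

We have $t_0/\eps=1600N^5$. Apply Proposition~\ref{prop:search}(b) to every guess and every component, and combine the results. This gives a list of $N^{O(k^2r)}$ partitions that contains $\Gamma$, in as many operations. We return the best partition in the list that has $k$ nonempty parts.

Alternatively, make the guesses uniformly at random and run Algorithm~\ref{alg:noisy} once on each component. By Proposition~\ref{prop:search}(a), the result is $\Gamma$ with probability at least $N^{-O(kr)}$. Independent repetitions give the randomized algorithm. The same lower bound on the probability holds for every optimal partition, so there are at most $N^{O(kr)}$ of them.
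\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}

\subsubsection{The secant dimension of a smooth kernel}

\begin{lemma}\label{lem:cover}
Let $P_1,\dots,P_m$ be orthogonal projections of rank at most $n$, and let $\gamma>0$. If every $e\in E$ satisfies $\|P_je\|\ge\gamma\|e\|$ for some $j$, then $\edim(E)\le mn/\gamma^4$.
\end{lemma}

\begin{proof}
Split a matrix $H$ from~\eqref{eq:edim} as $\sum_jH_j$ according to the index $j$. Then $\gamma^2\Tr H_j\le\ip{P_j}{H_j}\le\sqrt n\|H_j\|_F$. Positive semidefinite matrices have nonnegative inner products, so
\[
\|H\|_F^2\ge\sum_j\|H_j\|_F^2\ge\frac{\gamma^4}n\sum_j(\Tr H_j)^2\ge\frac{\gamma^4}{mn}(\Tr H)^2.\qedhere
\]
\end{proof}

Rescale the data so that $\sigma=1$. Let $\kappa(x)=\Phi(\|x\|)$ and $b=-\Phi''(0)$, and let $\phi$ be a map from $\RR^p$ into a Hilbert space with $\ip{\phi(x)}{\phi(y)}=\kappa(x-y)$. Only inner products matter, so we may identify $\phi_i$ with $\phi(x_i)$. Since $\kappa$ is twice continuously differentiable, $\phi$ is continuously differentiable~\cite[Lemma~4.34]{SC}, and its derivative satisfies
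\[
\ip{\phi'(x)u}{\phi'(y)u'}=-u^\top\nabla^2\kappa(x-y)\,u'.
\]
The eigenvalues of $\nabla^2\kappa(x)$ are among $\Phi''(\|x\|)$ and $\Phi'(\|x\|)/\|x\|$, and both tend to $-b$ as $x\to0$. Thus $\phi'(x)$ is $\sqrt b$ times an isometry, $\phi$ is $\sqrt b$-Lipschitz, and $\phi'$ is uniformly continuous with a modulus that depends only on $\Phi$.

Choose $\rho>0$, depending only on $\Phi$, such that $\|x-y\|\le2\rho$ implies
\begin{equation}\label{eq:modulus}
\|\phi(x)-\phi(y)\|\le\tfrac1{10},\qquad\|\phi'(x)-\phi'(y)\|\le\tfrac1{10}\sqrt b.
\end{equation}
Put $g=1-\Phi(\rho)\in(0,1]$ and $c=\min\{\rho,\,g/(3\sqrt b)\}$.

\begin{lemma}\label{lem:kernel}
If $m$ balls of radius $c$ cover the data, then for all $\alpha_1,\dots,\alpha_N>0$ the points $\alpha_i\phi_i$ have secant dimension at most $81(p+1)m/g^4$.
\end{lemma}

\begin{proof}
For each center $o$ of the cover, let $U_o$ be the span of $\phi(o)$ and the range of $\phi'(o)$. It has dimension at most $p+1$. Up to sign, a secant has the form $e=\alpha\phi(x)-\beta\phi(y)$ with $\alpha\ge\beta>0$. Take a center $o$ with $\|x-o\|\le c$. By Lemma~\ref{lem:cover}, it suffices to show that the projection of $e$ onto $U_o$ has norm at least $g\|e\|/3$.

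Suppose first that $\|x-y\|>\rho$. Then $\ip{\phi(x)}e\ge g\alpha$, $\|e\|\le\sqrt2\alpha$ and $\|\phi(x)-\phi(o)\|\le g/3$. Therefore $\ip{\phi(o)}e\ge g\|e\|/\sqrt2-g\|e\|/3\ge g\|e\|/3$.

Suppose now that $\|x-y\|\le\rho$. The segment from $y$ to $x$ lies within distance $2\rho$ of $o$. Write $e=e'+e''$, where
\[
e'=(\alpha-\beta)\frac{\phi(x)+\phi(y)}2,\qquad e''=\frac{\alpha+\beta}2\big(\phi(x)-\phi(y)\big).
\]
These two vectors are orthogonal. By~\eqref{eq:modulus}, $(\phi(x)+\phi(y))/2$ is within $1/10$ of the unit vector $\phi(o)$. Likewise, $\phi(x)-\phi(y)$ is within $\sqrt b\|x-y\|/10$ of $\phi'(o)(x-y)$, which has norm $\sqrt b\|x-y\|$. So the distance from $e$ to $U_o$ is at most $(\|e'\|+\|e''\|)/9\le\sqrt2\|e\|/9$. The projection has norm at least $\|e\|/2$.
\end{proof}

Part (a) of Theorem~\ref{thm:kernel} follows from Theorem~\ref{thm:ncut} and Lemma~\ref{lem:kernel}, with $\alpha_i=1/d_i$ for the normalized cut and $\alpha_i=1$ for kernel k-means.

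\subsubsection{A bound on the lists that is uniform over scales}
For part (b), the power of $1/\delta$ in Theorem~\ref{thm:rcut} has to be reduced to a logarithm. We do this by bounding $|\LL_j|$ independently of $j$.

\begin{lemma}\label{lem:es}
Let $\gamma=1/(8\Lambda)$. Suppose that $\UU\setminus\{0\}$ can be split into $Q$ classes of diameter at most $\gamma/2$. Let $\LL$ be a finite set of plans with gaps at most $\eta$, such that $\|AX-AX'\|^2>8\eta$ for distinct $X,X'\in\LL$. Then $|\LL|\le N^{2kQ}$.
\end{lemma}

\begin{proof}
For a cycle $Z$ with $AZ\ne0$, put
\[
\ell_Z(\theta)=\frac{2\ip\theta{AZ}+\ip MZ}{\|AZ\|}.
\]
Take distinct $X,X'\in\LL$, and let $\theta=AX$, $\theta'=AX'$ and $t=\|\theta'-\theta\|$. We claim that some cycle satisfies
\begin{equation}\label{eq:sep}
\ell_Z(\theta)\le-\gamma t,\qquad\ell_Z(\theta')\ge\gamma t.
\end{equation}
Use the decomposition~\eqref{eq:decomp}, for which Lemma~\ref{lem:length} gives $\sum_l\|e_l\|\le\Lambda t$. For a set $T$ of indices with $e_l\ne0$, both $X+\sum_{l\in T}\lambda_lZ_l$ and $X'-\sum_{l\in T}\lambda_lZ_l$ are plans. Comparing their values with $\Psi(X)$ and $\Psi(X')$ gives
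\[
\|e_T\|^2+\sum_{l\in T}\|e_l\|\ell_{Z_l}(\theta)\le\eta,\qquad
\|e_T\|^2-\sum_{l\in T}\|e_l\|\ell_{Z_l}(\theta')\le\eta.
\]
If the claim fails, the indices with $e_l\neq0$ split into a set $T_1$ on which $\ell_{Z_l}(\theta)>-\gamma t$ and a set $T_2$ on which $\ell_{Z_l}(\theta')<\gamma t$. Then $\|e_{T_i}\|^2\le\eta+\gamma\Lambda t^2<t^2/4$ for $i=1,2$. This contradicts $\|e_{T_1}+e_{T_2}\|=t$ and proves the claim.

For every ordered pair $(X,X')$ of distinct members of $\LL$, choose a cycle satisfying~\eqref{eq:sep}. Color the arc $X\to X'$ by the class of $\nu=AZ/\|AZ\|$. By~\eqref{eq:sep}, $\ip{\theta'-\theta}\nu\ge\gamma t$, so $\theta'-\theta$ has a positive inner product with every vector in that class. Along a directed walk of one color, all functions $\ell_Z$ of that class therefore increase strictly. On each arc at least one of them passes from negative to positive, which can happen only once to each function. Such a walk thus has fewer than $N^{2k}$ arcs.

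Label each $X\in\LL$ by the $Q$ numbers that give, for each color, the length of the longest walk of that color ending at $X$. The labels of $X$ and $X'$ differ in the color of the arc $X\to X'$. There are at most $N^{2kQ}$ labels.
\end{proof}

\begin{proof}[{\bf Proof of Theorem~\ref{thm:kernel}(b)}]
Translate the data into the ball of radius $R$ about the origin. The normalized secants $(\phi(x)-\phi(y))/\|\phi(x)-\phi(y)\|$, for $x\ne y$ in this ball, form a totally bounded set. Indeed, those with $\|x-y\|$ small are uniformly close to the compact set $\{\phi'(x)u/\sqrt b:\|x\|\le R,\ \|u\|=1\}$, and the others form a continuous image of a compact set.

Each of the $k$ blocks of a vector in $\UU$ is a normalized secant times a number in $[0,1]$. Hence the hypothesis of Lemma~\ref{lem:es} holds with $Q$ depending only on $\Phi,k,p,R$ and $\Lambda$. By Lemma~\ref{lem:kernel}, $r$ and $\Lambda$ are bounded in terms of $\Phi,k,p,R$.

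Run the deterministic algorithm from the proof of Theorem~\ref{thm:rcut}. By Proposition~\ref{prop:search}(b) and line 5 of Algorithm~\ref{alg:det}, Lemma~\ref{lem:es} applies to $\LL_j$ with $\eta=(t_j/16)^2$. So $|\LL_j|\le N^{2kQ}$ for every $j$. Since $J=O(\log(N/\delta))$, the operation count in Proposition~\ref{prop:search}(b) gives the result.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:np} and~\ref{thm:eth}}

\subsubsection{Proof of Theorem~\ref{thm:np}: Two parallel lines}
Given positive integers $a_1,\dots,a_n$ with sum $\Sigma$, it is NP-complete to decide whether they can be split into two groups of equal cardinality and equal sum~\cite[Problem SP12]{GJ}. Let $L=C(n+\lceil\log\Sigma\rceil)$, where $C$ is a large absolute integer, and put $\eta=e^{-L^2/2}$.

The two \emph{lines} consist of the points $(j,L)$ and $(j,-L)$ for the integers $0\le j\le2L(n+1)$. The $i$-th \emph{pair} consists of $(2Li,0)$ and $(2Li+\tau_i,0)$, where $\tau_i\in[0,2]$ is a rational number with
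\[
\big|2e^{-\tau_i^2/2}-1-a_i/\Sigma\big|\le1/(8n\Sigma).
\]
These $N=O(L^2)$ points can be computed in polynomial time.

A point of a pair has the same total weight to each of the two lines, and this weight lies between $\eta/2$ and $4\eta$. An edge between different pairs, or between the two lines, has weight at most $\eta^2$. The two lines have equal volume, at least $2Ln$. The volume of the $i$-th pair is within $1/(4n\Sigma)$ of $3+a_i/\Sigma$. There are three kinds of partitions.
\begin{enumerate}
\item A line or a pair is split. Then an edge of weight at least $e^{-2}$ is cut, so $\NCut\ge e^{-2}/N^2$.
\item No line or pair is split, and both lines are on one side. The other side consists of $j\ge1$ pairs. Its cut is at least $2j\eta$ and its volume at most $5j$, so $\NCut\ge2\eta/5$.
\item No line or pair is split, and the lines are on opposite sides. Let $c_0\in[\eta,8n\eta]$ be the total weight between the pairs and one line. The cut lies in $[c_0,c_0+N^2\eta^2]$, so $\NCut\le9\eta/L$.
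\end{enumerate}
For large $C$, every optimal partition is of the third kind.

Let $V\le N^2$ be the total volume and $\beta$ the difference between the volumes of the two sides. Then $\NCut=4V\cut/(V^2-\beta^2)$. For a partition of the third kind, $|\beta|\le1/(4\Sigma)$ if its distribution of the pairs solves the given instance, and $|\beta|\ge3/(4\Sigma)$ otherwise. The factor $1/(V^2-\beta^2)$ is thus larger in the second case, by a ratio of at least $1+1/(2\Sigma^2N^4)$. The cuts differ by a ratio of at most $1+N^2\eta$, which is smaller for large $C$. If the instance is solvable, every minimum normalized cut therefore solves it.\qed

\subsubsection{Proof of Theorem~\ref{thm:eth}: Dependence on the secant dimension}
In \textsc{Multicolored Clique} we are given a graph with $q$ vertex classes, each labeled by $[n-1]$, and we ask for a clique with one vertex in each class. Under the Exponential Time Hypothesis this cannot be decided in time $f(q)n^{o(q)}$~\cite[Chapter~14]{Cygan}. We may assume that $n\ge q$ and that $n$ is large.

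We construct a positive semidefinite matrix $K$ with unit diagonal such that $K(S,S^c)<0$ for some $S$ exactly when the clique exists. Then $w_{ij}=(1+K_{ij})/2$ defines a kernel matrix, and
\[
\RatioCut(\{S,S^c\})=\frac N2\Big(1+\frac{K(S,S^c)}{|S||S^c|}\Big).
\]
So the clique exists exactly when the minimum ratio cut is less than $N/2$. The theorem follows once we check that $r=O(q)$ and that $N$ and $1/\delta$ are polynomial in $n$.

\paragraph{Step 1: Construction.}
Put $\alpha=n^{-6}$, $\xi=n^{-9}$ and $L=n^9$. Define $B\in\RR^{n\times n}$ by $B_{ii}=1$ and $B_{ij}=1-\alpha((i-j)^2+1)$ for $i\ne j$. For $T\subseteq[n]$ and $j\in[n]$, let
\[
F(T)=B(T,[n]\setminus T)=|T|(n-|T|)+O(n^{-2}),
\]
\[
h_j=F([j-1])-F([j])=2j-n-1+O(n^{-2}).
\]
Then $\sum_jh_j=0$. The function $G(T)=F(T)+\sum_{j\in T}h_j$ vanishes on the prefixes $[0],[1],\dots,[n]$. It equals $2\big(\sum_{j\in T}j-\sum_{j\le|T|}j\big)+O(1/n)$, so $G(T)\ge1$ for all other $T$.

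The index set of $K$ consists of $q$ \emph{chains} $\{c\}\times[n]$ and two groups $P_+,P_-$ of $L$ \emph{anchors} each. The entries are as follows.
\begin{itemize}
\item Within a chain, $K$ equals $B$. Within an anchor group, all entries are $1$.
\item Between $(c,j)$ and an anchor in $P_\pm$, the entry is $(n\mp h_j/2)/L$.
\item Between $P_+$ and $P_-$, all entries are $\big(\xi\binom q2-\xi/2-qn^2\big)/L^2$.
\item For $c<c'$, let $\chi(i,j)=1$ if vertex $i$ of class $c$ is adjacent to vertex $j$ of class $c'$. Let $\chi(i,j)=0$ otherwise, including when $i$ or $j$ is $0$ or $n$. The entry between $(c,i)$ and $(c',j)$ is $\frac\xi2\big(\chi(i,j)-\chi(i-1,j)-\chi(i,j-1)+\chi(i-1,j-1)\big)$.
\end{itemize}

\paragraph{Step 2: Negative cuts.}
The value $K(S,S^c)$ is concave in $|S\cap P_+|$ when all else is fixed, and likewise in $|S\cap P_-|$. If a negative cut exists, there is thus one that splits neither anchor group. The entries between different chains have total absolute value at most $n^4\xi<1/2$.

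If both anchor groups are on one side, every chain element on the other side contributes $2n$, and the cut is not negative. So let $P_+\subseteq S$ and $P_-\subseteq S^c$, and let $T_c$ be the part of chain $c$ in $S$. Then
\[
K(S,S^c)=\sum_cG(T_c)+\xi\binom q2-\frac\xi2+\text{(cut entries between different chains)}.
\]
This is positive unless every $T_c$ is a prefix $[u_c]$. A block between two chains has zero row and column sums. For prefixes it therefore contributes $-2$ times the sum of its entries over $[u_c]\times[u_{c'}]$, which is $-\xi\chi(u_c,u_{c'})$. The cut is negative exactly when $u_1,\dots,u_q$ form a clique.

\paragraph{Step 3: Positive semidefiniteness and secant dimension.}
For $u\in\RR^n$, put $m_j(u)=\sum_ii^ju_i$. Since $|m_2|\le n^{5/2}\|u\|$,
\begin{equation}\label{eq:B}
u^\top Bu=(1-\alpha)m_0^2+\alpha\|u\|^2+2\alpha m_1^2-2\alpha m_0m_2
\ge\tfrac12\big(m_0^2+\alpha m_1^2+\alpha\|u\|^2\big).
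\end{equation}
Let $K'$ be the submatrix of $K$ that keeps one anchor from each group, and let $K_0=\operatorname{diag}(B,\dots,B,1,1)$. We have $\|K'-K_0\|=O(n^{-7})\le\alpha/4$ and $K_0\succeq\frac\alpha2I$. Hence $\frac12K_0\preceq K'\preceq\frac32K_0$. The matrix $K$ arises from $K'$ by repeating rows and columns, so it is positive semidefinite.

Let $\psi_i$ be feature vectors for $K'$. They are linearly independent, and their secants have the same inner products as the secants for $W$, up to a factor of $2$. In particular, we can take $\delta^2=\alpha/4$. Define a linear map $\Pi$ into $\RR^{2q+2}$ that sends $\sum_iu_i\psi_i$ to the numbers $m_0$ and $\sqrt\alpha\,m_1$ of each chain of $u$, together with the two anchor coefficients. By~\eqref{eq:B}, $\|\Pi\|\le2$.

Let $e$ be a nonzero secant, with coefficient vector $u$. If it joins elements $i,j$ of one chain, then $\|\Pi e\|^2=\alpha(i-j)^2\ge u^\top K_0u/4$. Otherwise $\|\Pi e\|^2\ge2=u^\top K_0u$. In both cases $\|\Pi e\|^2\ge\|e\|^2/6$. So the orthogonal projection of $e$ onto the row space of $\Pi$ has norm at least $\|e\|/5$. Lemma~\ref{lem:cover} bounds the secant dimension by $625(2q+2)$.\qed

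\begin{thebibliography}{99}\small
\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin. \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{ADHP} D.~Aloise, A.~Deshpande, P.~Hansen, and P.~Popat. NP-hardness of Euclidean sum-of-squares clustering. \emph{Machine Learning}, 75, 2009.
\bibitem{BDS} M.~Boedihardjo, S.~Deng, and T.~Strohmer. A performance guarantee for spectral clustering. arXiv:2007.05627, 2020.
\bibitem{BBD} P.~S. Bradley, K.~P. Bennett, and A.~Demiriz. Constrained k-means clustering. Technical report, Microsoft Research, 2000.
\bibitem{CKSS} V.~Cohen-Addad, Karthik C.~S., D.~Saulpic, and C.~Schwiegelshohn. Near-optimal bounds for parameterized Euclidean k-means. arXiv:2603.28268, 2026.
\bibitem{Cygan} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
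\bibitem{DLS} S.~Deng, S.~Ling, and T.~Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. arXiv:2004.09780, 2020.
\bibitem{DGK} I.~S. Dhillon, Y.~Guan, and B.~Kulis. Kernel k-means, spectral clustering and normalized cuts. In \emph{KDD}, 2004.
\bibitem{EW} A.~Eftekhari and M.~B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. \emph{Appl. Comput. Harmon. Anal.}, 39, 2015.
\bibitem{ES} P.~Erd\H{o}s and G.~Szekeres. A combinatorial problem in geometry. \emph{Compositio Math.}, 2, 1935.
\bibitem{Plane} Exact Euclidean k-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HK} L.~Hagen and A.~B. Kahng. New spectral methods for ratio cut partitioning and clustering. \emph{IEEE Trans. Computer-Aided Design}, 11, 1992.
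\bibitem{HOR} F.~K. Hwang, S.~Onn, and U.~G. Rothblum. A polynomial time algorithm for shaped partition problems. \emph{SIAM J. Optim.}, 10, 1999.
\bibitem{IKI} M.~Inaba, N.~Katoh, and H.~Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In \emph{SoCG}, 1994.
\bibitem{KS} D.~R. Karger and C.~Stein. A new approach to the minimum cut problem. \emph{J. ACM}, 43, 1996.
\bibitem{KSS} A.~Kumar, Y.~Sabharwal, and S.~Sen. Linear-time approximation schemes for clustering problems in any dimensions. \emph{J. ACM}, 57, 2010.
\bibitem{LS} S.~Ling and T.~Strohmer. Certifying global optimality of graph cuts via semidefinite relaxation: A performance guarantee for spectral clustering. \emph{Found. Comput. Math.}, 20, 2020. arXiv:1806.11429.
\bibitem{vL} U.~von Luxburg. A tutorial on spectral clustering. \emph{Stat. Comput.}, 17, 2007.
\bibitem{vLBB} U.~von Luxburg, M.~Belkin, and O.~Bousquet. Consistency of spectral clustering. \emph{Ann. Statist.}, 36, 2008.
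\bibitem{MS} D.~W. Matula and F.~Shahrokhi. Sparsest cuts and bottlenecks in graphs. \emph{Discrete Appl. Math.}, 27, 1990.
\bibitem{OR} S.~Onn and U.~G. Rothblum. Convex combinatorial optimization. \emph{Discrete Comput. Geom.}, 32, 2004.
\bibitem{Orlin} J.~B. Orlin. A faster strongly polynomial minimum cost flow algorithm. \emph{Oper. Res.}, 41, 1993.
\bibitem{Pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.
\bibitem{SM} J.~Shi and J.~Malik. Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22, 2000.
\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.
\bibitem{TV} M.~Telgarsky and A.~Vattani. Hartigan's method: k-means clustering without Voronoi. In \emph{AISTATS}, 2010.
\bibitem{ZVG} K.~Zeger, J.~Vaisey, and A.~Gersho. Globally optimal vector quantizer design by stochastic relaxation. \emph{IEEE Trans. Signal Process.}, 40, 1992.
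\end{thebibliography}

\end{document}
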